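# GLOBAL RECOVERY OF OVERCOMPLETE DICTIONARIES UNDER DEEP GENERATIVE COEFFICIENT PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionary learning under a generative prior asks for a matrix $A^*$, given samples $y=A^*G(z)+\eta$ with $G$ known and $z$ hidden. The existing convergence theorem needs a warm start, a decoding oracle, and an inequality among its parameters. We show that this inequality excludes every instance on which the theorem is informative, and we give a guarantee that needs none of the three. Our priors consist of a well-conditioned piecewise affine network, whose depth and weights are arbitrary subject to invertibility and a checkable asymmetry condition, followed by a wide Gaussian ReLU layer. For every dictionary that is a near-isometry on the range of $G$, a polynomial-time alternating algorithm converges geometrically from the zero matrix and tolerates bounded noise. The number of atoms may be exponential in a power of the signal dimension. Without noise, and for well-spread priors, polynomially many samples determine every atom exactly. The analysis rests on a contraction theorem for arbitrary Lipschitz generators and a rigidity inequality whose constant does not grow with the number of atoms.

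## 1 INTRODUCTION

Sparse coding explains a dataset by an unknown dictionary and sparse coefficients (Olshausen & Field, 1997). In compressed sensing, where the matrix is known, sparsity can be replaced by membership in the range of a generative network (Bora et al., 2017; Hand & Voroninski, 2018). The paper *Dictionary Learning under Generative Coefficient Priors, with Applications to Compression*, cited below as [DL], makes the same replacement when the matrix is unknown. In effect, one fits a new linear layer to a pretrained generator using unlabeled data.

The main result of [DL] (its Theorems 5.1 and 5.2) states that preconditioned alternating minimization converges geometrically, up to a bias. It assumes an initial dictionary close to $A^*$, an oracle for nonconvex decoding, and an inequality called Assumption 6 there. Proposition 5.5 below shows that the noiseless theorem has no instances with $n\ge2$. It also shows that the bias in the general theorem always exceeds the error of the initial dictionary.

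The underlying difficulty is geometric. The noiseless data lie on a $k$-dimensional surface. If an error in the dictionary slides points along this surface, the decoder compensates by moving $z$, and the error leaves no residual. A convergence proof must show that no dictionary error behaves in this way. To dispense with the warm start, we need this with constants independent of the number $n$ of atoms, because our initial estimate has accuracy only polynomial in $1/m$, where $m\ll n$ is the signal dimension.

### 1.1 Our contributions

We give an alternating algorithm (Section 4) with three guarantees (Section 5).

- For deep priors with a wide random last layer, it converges globally for every near-isometric dictionary, with no oracle (Theorem 5.2).
- Without noise, and for well-spread priors, it recovers all atoms from a sample whose size does not depend on the target accuracy (Theorem 5.1).
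- For an arbitrary Lipschitz generator, it contracts under three explicit geometric conditions, given a coarse estimate of each latent vector (Theorem 5.3).

Proposition 5.4 verifies the hypotheses of the first two theorems for slightly perturbed Gaussian networks of every fixed depth. To our knowledge, these are the first polynomial-time global guarantees for worst-case overcomplete dictionaries under deep generative priors.

**Notation.** $B(z,r)$ is an open Euclidean ball. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. Positive constants $c,C$ may change between lines. Put $f=A^*G$. Let $J$ be the Jacobian of $G$, let $F=A^*J$, and let $\Pi(z)$ be the projection onto the orthogonal complement of the range of $F(z)$. These are defined almost everywhere.

## 2 RELATED WORK

**Dictionary learning.** Provable algorithms use alternating minimization (Arora et al., 2015) or tensor decomposition (Barak et al., 2015; Schramm & Steurer, 2017). Some allow dependent coefficients, but they rely on sparsity or related moment conditions. Our coefficients are dense, and all $n$ of them are functions of $k$ variables. Sitharam et al. (2014) use infinitesimal rigidity to study identifiability in the sparse model.

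**Generative priors for inverse problems.** We use the two concentration conditions of Hand & Voroninski (2018), with the width bound of Daskalakis et al. (2020). In those works the measurement matrix is known.

**Learning distributional transformations.** Algorithms for linear images of product distributions, such as that of Jia et al. (2023), need independent coordinates. Wu et al. (2019) learn one-layer ReLU generators, and Chen, Li, Li & Zhang (2022) learn polynomial transformations of Gaussians. Chen, Li & Li (2022) prove statistical query hardness for general one-hidden-layer generators. The network learning algorithms of Awasthi et al. (2021) and Diakonikolas et al. (2026) observe the inputs, which are hidden here.

**Borrowed techniques.** Discarding the tangential residual is the idea behind variable projection (Golub & Pereyra, 1973) and point-to-plane registration (Chen & Medioni, 1992). Our encoder combines the arc-cosine kernel (Cho & Saul, 2009), classical multidimensional scaling, and eigenvector alignment (Umeyama, 1988). Separating neurons by their high-degree Hermite components is standard; see Awasthi et al. (2021). What we add is the width-independent rigidity inequality, and a multiscale decoder and loss that need only mean-square control of the current error.

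## 3 PROBLEM FORMULATION

The unknown $A^*\in\mathbb R^{m\times n}$ has unit columns, and $m\le n$. We observe $y=A^*G(z)+\eta$ for i.i.d. pairs $(z,\eta)$. The vector $z\in\mathbb R^k$ has a known density $p$ from which we can sample. The noise satisfies $\|\eta\|\le N\le1$ and may depend on $z$.

One parameter $K$, larger than an absolute constant, bounds the complexity of the prior apart from its last layer. We assume $2\le k\le K$. Running times count real arithmetic operations. The functions $d$ and $H$ below, and the Jacobian $J_H$, can be evaluated in time $K^{O(1)}$.

**Assumption 1 (Margin.)** There is a known 1-Lipschitz function $d\ge0$ such that, on each ball $B(z,d(z))$, the density $p$ is positive and varies by a factor of at most 2.

Call $z$ *interior* if $d(z)\ge1/(4K)$. For a random quantity $X$, define
$$\omega(z)=\exp\big(-K^5(1/K-d(z))_+\big),\qquad \|X\|_\omega^2=\mathbb E\,\omega(z)\|X\|^2 .$$
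The weight is 1 where $d\ge1/K$, and is at most $e^{-K^4/2}$ where $d\le1/(2K)$.

**Assumption 2 (Deep prior with a wide last layer.)** We have
$$G(z)=\mathrm{ReLU}(Wx(z)),\qquad x(z)=(H(z),1),$$
where the known matrix $W\in\mathbb R^{n\times(h+1)}$ has i.i.d. $N(0,1/n)$ entries and $h\le K$. The known map $H:\mathbb R^k\to\mathbb R^h$ is piecewise affine and $K$-bi-Lipschitz. It has norm at most $K$ on the support of $p$, and is affine on each $B(z,d(z))$.

For example, $H$ may be a ReLU network and $p$ uniform on a ball. Then $d(z)$ is the distance to the nearest boundary of an activation region or to the complement of the ball.

**Assumption 3 (Range restricted isometry condition, RRIC.)** If $u$ and $u'$ are differences of points of $G(\operatorname{supp}p)\cup\{0\}$, then
$$|\langle A^*u,A^*u'\rangle-\langle u,u'\rangle|\le\epsilon\|u\|\|u'\|.$$

This is the condition in Theorem 5.3 of [DL]. The range of $G$ lies in $n^{O(h)}$ subspaces of dimension $h+1$. By the usual subspace embedding bound, a random $\pm m^{-1/2}$ matrix satisfies the condition once $m\ge C\epsilon^{-2}h\log n$.

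**Assumption 4 (Invertible, asymmetric inner network.)**

(a) Given $t$ and a point within $t$ of $H(z)$, we can find a point within $Kt$ of $z$ in polynomial time.

(b) The eigenvalues of $\Sigma=\operatorname{Cov}H(z)$ are at least $1/K$ and pairwise $1/K$ apart. The mean $\mu=\mathbb EH(z)$ satisfies $|\langle\mu,v\rangle|\ge1/K$ for every unit eigenvector $v$.

This assumption does not involve $A^*$. The next one is used only to identify every atom. Some such condition is needed, since an atom whose neuron never fires leaves no trace in the data.

**Assumption 5 (Well-spread prior.)** The density $p$ is uniform on the unit ball, and $\Pr[d(z)\ge1/K]\ge1/2$. For a constant $L$, the map $H$ is $L$-bi-Lipschitz and has norm at most $L$ on that ball. Also $\log(nK)\le k^{1/10}$, and $k$ is large in terms of $L$. Under this assumption, constants may depend on $L$.

## 4 OUR ALGORITHM

The algorithm uses a coarse *encoder* $\zeta$ with $\zeta(y)\approx z$. Lemma 5.8 constructs one from unlabeled data. Let $\mathrm{clip}_r$ denote projection onto the closed ball of radius $r$ about 0, and let $e_1,\dots,e_k$ be the standard basis.

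**Algorithm 1: Multiscale alternating minimization**

**Inputs:** $\zeta$ and parameters $\tau,a,r_0,T,P$. Set $r_t=2^{-t}r_0$ and $A^0=0$.

**For** $s=0,1,\dots$, put $A=A^s$ and draw $P$ fresh samples.

**Decode** each sample $y$:

1. Set $\hat z_0=\zeta(y)$ and draw $z_0$ uniformly from $B(\hat z_0,r_0)$.
2. Let $\hat F$ have columns $(AG(z_0+ae_j)-AG(z_0))/a$. Put $\hat\Pi=I-\hat F\hat F^\dagger$.
3. For $t=0,\dots,T-1$, set
$$\hat z_{t+1}=z_t+\mathrm{clip}_{2r_t}\big(\hat F^\dagger(y-AG(z_t))\big),$$
and draw $z_{t+1}$ uniformly from $B(\hat z_{t+1},r_{t+1})$.

**Update:** Give each sample the convex loss
$$\mathcal L(A')=\max\Big\{0,\ \|y-A'G(z_0)\|-4Kr_0,\ \max_{t\le T}\big(\|\hat\Pi(y-A'G(z_t))\|-2\tau r_t\big)\Big\}.$$
Let $A^{s+1}$ minimize the sample average of $\omega(\zeta(y))\mathcal L(A')^2$ over $\|A'\|_F\le\sqrt n$.

The current dictionary is accurate only on average, so a deterministic decoder could move to the rare points where it is wrong. The random draws prevent this. The decoder may still lose track of $z$ at a scale that we cannot observe. The loss therefore uses all scales, and allows at each one the linearization error appropriate to it.

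## 5 THEORETICAL RESULTS

In the first two theorems, $\epsilon=K^{-c_0}$ for a sufficiently large absolute constant $c_0$, and $n\ge\epsilon^{-3}$. We begin with the noiseless case.

**Theorem 5.1 (Exact global recovery)** *Let Assumptions 1, 2, 4 and 5 hold, and let $N=0$. With probability $1-e^{-ch}-O(1/n)$ over $W$, the following holds for every $A^*$ satisfying Assumption 3. Algorithm 1, with the encoder of Lemma 5.8 and followed by $s$ Gauss–Newton steps, returns $\hat A$ with*
$$\|\hat A-A^*\|_F\le2^{-2^s}.$$
*It uses $n^{O(1)}$ samples regardless of $s$, takes time $(s+1)n^{O(1)}$, and succeeds with probability $1-O(1/n)$.*

**Remark 1** *Assumption 3 is satisfiable with $m=K^{O(1)}\log n$. When $K=k^{O(1)}$, the theorem therefore covers dictionaries with $n=\exp(m^{\Omega(1)})$ atoms.*

With noise, and without Assumption 5, we obtain the following rate.

**Theorem 5.2 (Global convergence rate)** *Let Assumptions 1, 2 and 4 hold. Let $N\le\epsilon$ and $nK^{-k}\le\xi\le1/2$. With probability $1-e^{-ch}-1/n$ over $W$, the following holds for every $A^*$ satisfying Assumption 3. Algorithm 1, with the encoder of Lemma 5.8, uses $(n/\xi)^{O(1)}$ samples and time per iteration. With probability $1-O(1/n)$, for all $s\le n$,*
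$$\|(A^s-A^*)G\|_\omega\le4K\sqrt n\,2^{-s}+K^{O(1)}N+C\xi .$$
*All exponents are absolute constants.*

Both results come from a theorem that makes no assumption on the architecture.

**Theorem 5.3 (Contraction for arbitrary generators)** *Let Assumption 1 hold. Let $G$ be $2K$-Lipschitz, with $\|G\|\le4K$ on the support of $p$. Fix $\Lambda\ge1$, $\nu\ge\Lambda e^{-K^3}$ and $0<a\le K^{-6}$. Put $\tau=c/(\Lambda K^2)$ for a small absolute constant $c$, and $r_0=\tau^2a/K$. Suppose that $\|\zeta(y)-z\|\le r_0/k$ always, and that:*

- *(G1) For almost every interior $z$, the $k$ singular values of $F(z)$ lie in $[1/(2K),K]$, and $\|F(u)-F(z)\|\le\tau/(4k)$ for almost every $u\in B(z,2a)$.*
- *(G2) For every $E\in\mathbb R^{m\times n}$, $\|EJ\|_\omega\le\Lambda\|EG\|_\omega+\nu\|E\|_F$.*
- *(G3) For every $E\in\mathbb R^{m\times n}$, $\|EG\|_\omega\le\Lambda\|\Pi EG\|_\omega+\nu\|E\|_F$.*

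*For $0<\xi\le1/2$, take $T=\lceil\log_2(1/\xi)\rceil$ and $P=(nK\Lambda/\xi)^{C}$, and solve each update to additive accuracy $(\xi/\Lambda)^2$. Then each iteration satisfies, with probability at least $1-e^{-n}$,*
$$\|(A^{s+1}-A^*)G\|_\omega\le\tfrac12\|(A^s-A^*)G\|_\omega+C(\Lambda N+\xi+\sqrt n\,\nu).$$

Condition (G2) is a Bernstein-type inequality. Condition (G3) is the rigidity inequality: a dictionary error cannot be almost entirely tangent to the data surface.

The next two propositions show that our hypotheses can be met, and that those of [DL] cannot usefully be met.

**Proposition 5.4 (Examples)**

*(i) Assumption 4(a) holds, with $K^{O(1)}$ in place of $K$, for ReLU networks of fixed depth whose layers have width at most $K$ and are $K$-bi-Lipschitz.*

*(ii) Let $H$ be as in Assumption 2, with $\Sigma\succeq I/K$. Let $S$ be diagonal with i.i.d. entries uniform on $[1,1+1/K]$, and let $b\sim N(0,K^{-2}I)$. With probability $1-O(1/K)$, the map $SH+b$ satisfies Assumption 4(b) with $K^{O(1)}$ in place of $K$.*

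*(iii) Let $p$ be uniform on the unit ball. Let $H$ be a ReLU network of any fixed depth, with widths $n_0=k$ and $Cn_{j-1}\le n_j\le k^{O(1)}$, and with independent $N(0,1/n_j)$ weights and biases. Apply the perturbation in (ii). With probability $1-o(1)$ as $k\to\infty$, Assumptions 1, 2, 4 and 5 hold with $K=k^{O(1)}$, for all $n$ with $\log(nK)\le k^{1/10}$.*

**Proposition 5.5 (The earlier hypotheses)** *If $n\ge2$ and Assumptions 1–6 of [DL] hold, then its S-REC offset $\delta$ is positive, and the additive term in its Theorem 5.2 is at least $56n^4$.*

Theorem 5.1 of [DL] requires $\delta=0$, and its initial dictionary already has squared column error below 1. Full proofs of all our statements are in Appendix A.

### 5.1 Proof of convergence (outline)

Let $E=A^s-A^*$. The decoder follows $z$ down to a scale whose root mean square is about $K^2\|EG\|_\omega$. At that scale, the normal residual of $A^*$ is smaller by a factor $\tau$. The update does comparably well, and (G3) converts its small normal error into small total error. This gives Theorem 5.3 (Subsection A.1).

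### 5.2 Proof of rigidity and initialization (outline)

Under Assumptions 1–3, tangent spaces turn like the square root of the distance travelled.

**Lemma 5.6 (Tangent spaces.)** *With probability $1-e^{-ch}$ over $W$, we have $\|W\|\le2$, and the following holds for every $A^*$ satisfying Assumption 3. For almost all $z,z'$ in a common ball $B(u,d(u))$, the singular values of $F(z)$ lie in $[1/(2K),K]$, and for all $v,v'$,*
$$\|F(z)-F(z')\|^2\le K^3\|z-z'\|+8K^2\epsilon,\tag{1}$$
$$\|F(z)v-F(z')v'\|^2\ge\big(K^{-8}\|z-z'\|-4K^2\epsilon\big)\big(\|v\|^2+\|v'\|^2\big).\tag{2}$$

In contrast, $EG$ changes only linearly with distance, in mean square. It therefore cannot remain tangent.

**Lemma 5.7 (Rigidity.)** *Let $n\le K^k$. Outside a further event of probability $1/n$ over $W$, conditions (G2) and (G3) hold for every such $A^*$, with $\nu=K^{-2k}$ and $\Lambda=K^{c_1}$. The absolute constant $c_1$ does not depend on $c_0$.*

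Since $\Lambda$ does not grow with $n$, an encoder of accuracy $K^{-O(1)}$ suffices.

**Lemma 5.8 (Encoder.)** *Suppose also that Assumption 4 holds and $N\le\epsilon$. On the event of Lemma 5.6, one can construct from $n^{O(1)}$ samples, in polynomial time and with probability $1-O(1/n)$, a polynomial-time encoder with $\|\zeta(y)-z\|\le K^C\sqrt\epsilon$ for every possible sample.*

Finally, small error in $\|\cdot\|_\omega$ implies small error in every atom.

**Lemma 5.9 (Visibility of atoms.)** *Let Assumptions 1, 2 and 5 hold, with any $n\ge Ch$. With probability $1-e^{-ch}-O(1/n)$ over $W$, we have $\|EG+v\|_\omega\ge(nK)^{-C}\|E\|_F$ for all matrices $E$ and constant vectors $v$.*

## 6 CONCLUSION

A known deep prior can make a worst-case, highly overcomplete dictionary learnable without a warm start or a decoding oracle. The result has limits. The last layer must be random and much wider than the others, the latent distribution needs a density, and the exponents are large. We claim polynomial complexity but not practical efficiency. It remains open to reach $m=\tilde O(k)$, and to remove the noise floor when the noise is independent of $z$.

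## REFERENCES

[DL] Anonymous. Dictionary learning under generative coefficient priors, with applications to compression. Manuscript.

S. Arora, R. Ge, T. Ma, A. Moitra. Simple, efficient, and neural algorithms for sparse coding. COLT, 2015.

P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209, 2021.

B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC, 2015.

A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. ICML, 2017.

S. Chen, J. Li, Y. Li. Learning (very) simple generative models is hard. arXiv:2205.16003, 2022.

S. Chen, J. Li, Y. Li, A. Zhang. Learning polynomial transformations. arXiv:2204.04209, 2022.

Y. Chen, G. Medioni. Object modelling by registration of multiple range images. Image and Vision Computing, 1992.

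Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

J.-M. Combes, F. Germinet, A. Klein. Generalized eigenvalue-counting estimates for the Anderson model. J. Stat. Phys., 2009.

C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. arXiv:2006.04237, 2020.

I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

G. Golub, V. Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. SIAM J. Numer. Anal., 1973.

P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.

H. Jia, P. Kothari, S. Vempala. Beyond moments: robustly learning affine transformations with asymptotically optimal error. arXiv:2302.12289, 2023.

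B. Olshausen, D. Field. Sparse coding with an overcomplete basis set. Vision Research, 1997.

T. Schramm, D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. COLT, 2017.

M. Sitharam, M. Tarifi, M. Wang. An incidence geometry approach to dictionary learning. arXiv:1402.7344, 2014.

S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. ICML, 2016.

S. Umeyama. An eigendecomposition approach to weighted graph matching problems. IEEE TPAMI, 1988.

S. Wu, A. Dimakis, S. Sanghavi. Learning distributions generated by one-layer ReLU networks. arXiv:1909.01812, 2019.

## A APPENDIX

### A.1 Proof of Theorem 5.3

Condition on the current iterate $A$, and put $E=A-A^*$. Let $\mathbb E'$ denote expectation with the factor $\omega(z)\mathbf 1\{z\text{ interior}\}$ inserted. All losses and errors are at most $CK\sqrt n$. Non-interior points therefore contribute at most $\sqrt n\,e^{-K^3}$ to their $\omega$-norms.

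**Change of measure.** Within distance $K^{-5}$ of an interior point, $\omega p$ changes by a factor of at most $2e$. Hence, for $\psi\ge0$,
$$\mathbb E'\psi(z+v)\le6\,\mathbb E\,\omega(z)\psi(z)\qquad(\|v\|\le K^{-5}).\tag{3}$$

Let $I_t$ be the event that $\|\hat z_j-z\|\le r_j/k$ for all $j\le t$. It is determined before $z_t$ is drawn, and $I_0$ always holds. On $I_t$, the ball $B(\hat z_t,r_t)$ lies inside $B(z,(1+1/k)r_t)$, whose volume is at most $e$ times larger. Let $v_t$ be independent and uniform on $B(0,(1+1/k)r_t)$. Then, for $\psi\ge0$,
$$\mathbb E'\,\mathbf 1_{I_t}\psi(z,z_t)\le e\,\mathbb E'\psi(z,z+v_t).\tag{4}$$

Clipping gives $\|z_{j+1}-z_j\|\le\frac52r_j$. So on $I_t$,
$$\|z_t-z\|\le2r_t,\qquad\|z_j-z\|\le7r_t\quad(j\ge t).\tag{5}$$
In particular, all points used by the decoder lie in $B(z,2a)$.

**The estimated tangent space.** Let $z$ be interior. Let $\mathcal G$ be the event that $\|EG\|\le\tau a/(8k)$ at $z_0$ and at every $z_0+ae_j$. By (3), (4) and Markov's inequality,
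$$\mathbb E'\mathbf 1_{\mathcal G^c}\le Ck^3(\tau a)^{-2}\|EG\|_\omega^2.\tag{6}$$

By (G1), the map $u\mapsto f(u)-F(z)u$ is $\tau/(4k)$-Lipschitz on $B(z,2a)$. In particular, $f$ is $2K$-Lipschitz there. On $\mathcal G$, each column of $\hat F-F(z)$ has norm at most $\tau/(2k)$. Consequently, on $\mathcal G$ and for $u\in B(z,2a)$,
$$\|\hat F^\dagger\|\le4K,\qquad\|\hat\Pi-\Pi(z)\|\le K\tau,\qquad\|f(z)-f(u)-\hat F(z-u)\|\le\tau\|z-u\|.\tag{7}$$

**The last reliable scale.** On $\mathcal G\cap I_t$, the vector $\hat F^\dagger(y-AG(z_t))$ is within
$$4K\big(2\tau r_t+N+\|EG(z_t)\|\big)$$
of $z-z_t$. Clipping does not increase this distance, because $\|z-z_t\|\le2r_t$. Since $8K\tau\le1/(4k)$, the event $I_{t+1}$ holds unless
$$N+\|EG(z_t)\|>r_t/(16kK).\tag{8}$$

On $\mathcal G$, let $t^*$ be the last $t\le T$ for which $I_t$ holds, and put $\rho=\tau r_{t^*}$. Off $\mathcal G$, put $t^*=0$ and $\rho=Kr_0$. Apply (3) and (4) to the events (8), and use $\sum_tr_t^2\mathbf 1\{r_t<X\}\le\frac43X^2$. This gives
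$$\mathbb E'\mathbf 1_{\mathcal G}\,r_{t^*}^2\le r_T^2+C(kK)^2(N+\|EG\|_\omega)^2.$$
Together with (6) and $r_0=\tau^2a/K$, we obtain
$$(\mathbb E'\rho^2)^{1/2}\le\tau\xi+CK^2\tau(N+\|EG\|_\omega).\tag{9}$$

**The update has small loss.** By (5), (7) and the Lipschitz bound on $f$, we have $\mathcal L(A^*)\le N+14\rho$ for interior $z$, both on and off $\mathcal G$.

The summands of the objective are bounded and Lipschitz in $A'$, with constants polynomial in $nK$. Hoeffding's inequality and a net in dimension $mn$ give uniform sampling error at most $(\xi/\Lambda)^2$, with probability $1-e^{-n}$. The matrix $A^*$ is feasible, and $\omega(\zeta(y))$ is within a factor $e$ of $\omega(z)$. Thus the new iterate $A'$ satisfies
$$\|\mathcal L(A')\|_\omega\le C\big(N+(\mathbb E'\rho^2)^{1/2}+\xi/\Lambda+\sqrt n\,e^{-K^3}\big).\tag{10}$$

**Small loss implies small error.** Fix $E'=A'-A^*$, and consider a fresh sample with $z$ interior, decoded using $A$. Compare the residuals of $A'$ and $A^*$.

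- On $\mathcal G$, we get $\|\hat\Pi E'G(z_{t^*})\|\le\mathcal L(A')+N+4\rho$.
- Off $\mathcal G$, we get $\|E'G(z_0)\|\le\mathcal L(A')+N+8\rho$.

In both cases,
$$\|\Pi(z)E'G(z)\|\le\mathcal L(A')+N+8\rho+\|E'G(z_{t^*})-E'G(z)\|+K\tau\|E'G(z)\|.\tag{11}$$
The event $I_{t^*}$ always holds. Sum (4) over $t$, integrate $E'J$ along the segment from $z$ to $z+v_t$, and apply (3). This yields
$$\mathbb E'\|E'G(z_{t^*})-E'G(z)\|^2\le C\sum_tr_t^2\|E'J\|_\omega^2\le Cr_0^2\|E'J\|_\omega^2.\tag{12}$$

Now take norms in (11), insert (9), (10) and (12), and use (G2) and (G3):
$$\|E'G\|_\omega\le C\Lambda K^2\tau\|EG\|_\omega+C(\Lambda^2r_0+\Lambda K\tau)\|E'G\|_\omega+C(\Lambda N+\xi+\sqrt n\,\nu).$$
The first two coefficients are at most $1/4$ when the constant in $\tau$ is small. Rearranging proves the theorem. ∎

### A.2 Proof of Lemma 5.6

Let $W_{+,x}=\operatorname{diag}(Wx>0)W$. For nonzero $x,x'$ at angle $\theta$, put
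$$Q_{x,x'}=\frac{\pi-\theta}{2\pi}I+\frac{\sin\theta}{2\pi}M.$$
Here $M$ swaps $x/\|x\|$ and $x'/\|x'\|$ and vanishes on their orthogonal complement. This positive semidefinite matrix is the expectation of $W_{+,x}^TW_{+,x'}$.

Theorem 3.2 of Daskalakis et al. (2020) states that if $n\ge Ch\epsilon^{-2}\log(1/\epsilon)$, then with probability $1-e^{-ch}$,
$$\|W_{+,x}^TW_{+,x'}-Q_{x,x'}\|\le\epsilon\quad\text{for all nonzero }x,x'.\tag{13}$$
This is the event in the lemma. Adding the cases $(x,x)$ and $(-x,-x)$ for generic $x$ gives $\|W\|\le2$.

Write $x=x(z)$ and $x'=x(z')$. Let $w=(J_Hv,0)$ and $w'=(J_Hv',0)$, where $J_H$ is constant on the ball. The vector $J(z)v=W_{+,x}w$ is a multiple of a difference of two nearby outputs of $G$. The RRIC and (13) therefore give
$$|\langle F(z)v,F(z')v'\rangle-w^TQ_{x,x'}w'|\le2\epsilon\|w\|\|w'\|.$$
The same bound holds with $z'=z$, which gives the singular values.

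Put $V=I/2-Q_{x,x'}$. Up to an error of $4K^2\epsilon(\|v\|^2+\|v'\|^2)$, the left side of (2) equals
$$(w-w')^TQ_{x,x'}(w-w')+w^TVw+w'^TVw'.\tag{14}$$
We have $\|V\|\le\theta/\pi$. Also $\theta\le\frac\pi2K\|z-z'\|$, because $\|x\|,\|x'\|\ge1$. Taking $v=v'$ proves (1).

Let $\bar x$ be the unit bisector of $x$ and $x'$. Then $V\succeq\frac\theta{2\pi}(I-\bar x\bar x^T)$. Both $\bar x$ and $x/\|x\|$ have last coordinate at least $1/(2K)$. So any vector $w$ with last coordinate zero is at distance at least $\|w\|/(2K)$ from the line through either of them. Applied to $x'-x$, this gives $\theta\ge\|z-z'\|/(4K^3)$. Applied to $w$ and $w'$, it bounds (14) below by $\theta(\|v\|^2+\|v'\|^2)/(8\pi K^4)$. This proves (2). ∎

### A.3 Proof of Lemma 5.7

We first treat a single layer on Gaussian space.

**Lemma A.1** *Let $q\ge2$ be an integer and $\bar b\ge1$. Let $u_1,\dots,u_n$ be unit vectors with $|\langle u_i,u_j\rangle|^q\le1/(2n)$ for $i\ne j$. Let $\phi(g)$ be an affine map plus $\sum_i\alpha_i\mathrm{ReLU}(\langle u_i,g\rangle-b_i)$, where $\alpha_i\in\mathbb R^m$ and $|b_i|\le\bar b$. For $g\sim N(0,I_k)$ and $D=C\bar b^3q^4$,*
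$$\mathbb E\|\nabla\phi\|_F^2\le D\,\mathbb E\|\phi\|^2,\qquad\sum_{i:|b_i|\le1}\|\alpha_i\|^2\le D\,\mathbb E\|\phi\|^2.$$

*Proof.* Summing over outputs reduces to $m=1$. Since $\mathrm{ReLU}(t)=t+\mathrm{ReLU}(-t)$, we may assume $b_i\ge0$. Let $c_{il}$ be the coefficients of $\mathrm{ReLU}(t-b_i)$ in the orthonormal Hermite basis. Then
$$\sum_llc_{il}^2=\Pr[N(0,1)>b_i]\le e^{-b_i^2/2}.$$

For even $l\ge2$, the Legendre polynomial $P_l$ satisfies
$$\int_0^1tP_l(t)\,dt=-\frac{P_l(0)}{(l-1)(l+2)},\qquad|P_l(0)|\ge cl^{-1/2}.$$
Hence ReLU has squared $L^2[-1,1]$ distance at least $cq^{-4}$ from the polynomials of degree below $q$. On $|t-b_i|\le1/\bar b$, the Gaussian density is at least $ce^{-b_i^2/2}$. Rescaling to this interval gives
$$\sum_{l\ge q}c_{il}^2\ge c\,\bar b^{-3}q^{-4}e^{-b_i^2/2}.$$

For $l\ge q$, the matrix $(\langle u_i,u_j\rangle^l)$ has spectrum in $[1/2,3/2]$. So the degree-$l$ Hermite component $\phi_l$ has squared norm within a factor 2 of $\sum_i\alpha_i^2c_{il}^2$. It follows that
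$$\sum_i\alpha_i^2e^{-b_i^2/2}\le C\bar b^3q^4\,\mathbb E\phi^2.$$
This proves the second claim. The first follows from
$$\mathbb E\|\nabla\phi\|^2=\sum_ll\,\mathbb E\phi_l^2\le q\,\mathbb E\phi^2+2\sum_i\alpha_i^2e^{-b_i^2/2}.\qquad∎$$

**Localization.** Put $\sigma=K^{-7}$. Draw a center $u\sim p$ and an independent $g\sim N(0,I_k)$. For $\psi\ge0$, the comparison used in (3) gives
$$\tfrac1{12}\mathbb E\big[\omega\psi\,\mathbf 1_{d\ge1/(2K)}\big]\le\mathbb E\big[\omega(u)\mathbf 1_{u\text{ interior}}\mathbf 1_{\|g\|\le K^2}\,\psi(u+\sigma g)\big]\le6\,\mathbb E[\omega\psi].\tag{15}$$

Write row $i$ of $\sqrt nW$ as $(w_i,\beta_i)$. Call an interior center $u$ *separated* if the angles between the vectors $J_H(u)^Tw_i$ all have sine at least $K^{-25}$. For fixed $u$, these vectors are images of independent standard Gaussians under a $k\times k$ map of condition number at most $K^2$. Such a map changes sines of angles by a factor of at most $K^4$. A given pair therefore violates separation with probability at most $(CK^{-21})^{k-1}\le K^{-10k}$.

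By a union bound and Markov's inequality, with probability $1-1/n$ the non-separated interior centers have mass at most $n^3K^{-10k}\le K^{-7k}$. This event does not involve $A^*$.

Fix $E$ and a separated center $u$. For $\|g\|\le K^2$, the map $H(u+\sigma g)$ is affine in $g$. So $EG(u+\sigma g)$ agrees there with a function $\phi$ as in Lemma A.1. We may take $\bar b=K^2$, since neurons with larger offsets are affine on this ball and can be moved into the affine part. We may take $q=\lceil K^{53}\rceil$, since $\log n\le K^2$. Thus $D=K^{O(1)}$.

We have $\|\phi(g)\|\le CK\|E\|_F(1+\|g\|)$. Omitting a Gaussian tail beyond radius $K^2$ therefore changes the second moments below by at most $e^{-cK^4}\|E\|_F^2$. We call such terms *negligible*. They remain so after multiplication by $K^{O(1)}$.

**Condition (G2).** Lemma A.1 gives, up to a negligible term,
$$\mathbb E_g\mathbf 1_{\|g\|\le K^2}\|EJ(u+\sigma g)\|^2\le\sigma^{-2}D\,\mathbb E_g\mathbf 1_{\|g\|\le K^2}\|EG(u+\sigma g)\|^2.$$
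Average over $u$ using (15). Non-separated centers contribute at most $CK^{2-7k}\|E\|_F^2$, and points with $d<1/(2K)$ contribute negligibly. The total additive error is below $\nu^2\|E\|_F^2$.

**Condition (G3).** Let $g'=g\cos\vartheta+g''\sin\vartheta$, where $g''$ is an independent standard Gaussian and $\vartheta=K^{-18}/(12D)$. Since $2(1-\cos^l\vartheta)\le l\vartheta^2$, the Hermite expansion gives
$$\mathbb E\|\phi(g)-\phi(g')\|^2\le\vartheta^2\,\mathbb E\|\nabla\phi\|_F^2\le D\vartheta^2\,\mathbb E\|\phi\|^2.$$
Conditionally on $g$, we have $\|g-g'\|\ge\vartheta/2$ with probability at least $1/2$.

Suppose that this happens and that $\|g\|,\|g'\|\le K^2$. With $z=u+\sigma g$, decompose
$$\phi(g)=F(z)v+\phi^\perp(g),\qquad\phi^\perp(g)=\Pi(z)\phi(g),$$
and do the same at $g'$. For large $c_0$, inequality (2) and $\|F\|\le K$ give
$$\|F(z)v-F(z')v'\|^2\ge K^{-18}\vartheta\|F(z)v\|^2.$$
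Consequently,
$$K^{-18}\vartheta\|\phi(g)\|^2\le3\|\phi(g)-\phi(g')\|^2+4\|\phi^\perp(g)\|^2+3\|\phi^\perp(g')\|^2.$$
Taking expectations gives, up to a negligible term,
$$\tfrac12K^{-18}\vartheta\,\mathbb E\|\phi\|^2\le3D\vartheta^2\,\mathbb E\|\phi\|^2+7\,\mathbb E\mathbf 1_{\|g\|\le K^2}\|\phi^\perp\|^2.$$
The first term on the right is half of the left side. Absorb it, divide by $K^{-18}\vartheta/4$, and average over centers as before. This proves (G3) with $\Lambda=K^{c_1}$. ∎

### A.4 Proofs of Lemma 5.8 and Theorem 5.2

In this subsection, $\approx$ means equality up to an error of norm $K^C\sqrt\epsilon$.

**Inner products.** By (13) and the RRIC, any two samples satisfy
$$\big|\langle y,y'\rangle-\|x\|\|x'\|\,\kappa(\cos\theta)\big|\le CK^2\epsilon,\qquad\kappa(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{2\pi}.$$
Since $\kappa(1)=1/2$ and $\|x\|\ge1$, the case $y=y'$ estimates $\|x\|$. Also $\kappa'(t)\ge(1+t)/(2\pi)$, so $|\kappa(t)-\kappa(t')|\ge(t-t')^2/(4\pi)$.

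Divide $\langle y,y'\rangle$ by the estimated norms, truncate to $[0,1/2]$, and invert $\kappa$. Multiplying back by the norms and subtracting 1 gives a computable symmetric function
$$\Gamma(y,y')\approx\langle H(z),H(z')\rangle.$$

**Embedding.** Take $M=\lceil n/\epsilon\rceil$ samples $y^j$. By Chebyshev's inequality, with probability $1-O(1/n)$ the empirical mean and covariance of the $H(z^j)$ are $\approx\mu$ and $\approx\Sigma$. Simulating from $p$ lets us compute $\mu$ and $\Sigma$ to the same accuracy.

The matrix $X$ with rows $H(z^j)/\sqrt M$ has smallest singular value at least $(2K)^{-1/2}$. Let $\hat X\hat X^T$, with $\hat X\in\mathbb R^{M\times h}$, be the best positive semidefinite approximation of rank at most $h$ to $(\Gamma(y^j,y^l)/M)$. Then $\hat X\hat X^T\approx XX^T$ in Frobenius norm. Lemma 5.4 of Tu et al. (2016) provides an orthogonal $O$ with
$$\|\hat X-XO^T\|_F\le2\|\hat X\hat X^T-XX^T\|_F/s_{\min}(X).$$
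Hence, for every possible sample $y$,
$$\hat H(y):=\hat X^\dagger\big(\Gamma(y^j,y)/\sqrt M\big)_{j\le M}\approx OH(z).$$

**Alignment.** The empirical mean and covariance of the $\hat H(y^j)$ are $\approx O\mu$ and $\approx O\Sigma O^T$. By Assumption 4(b) and the Davis–Kahan theorem, the ordered eigenvectors of this covariance are $\approx\pm Ov_i$, where the $v_i$ are those of $\Sigma$. Comparing inner products with the two means determines every sign. We obtain $\hat O\approx O$, so $\hat O^T\hat H(y)\approx H(z)$. Assumption 4(a) now yields $\zeta(y)\approx z$. This proves Lemma 5.8. ∎

*Proof of Theorem 5.2.* Take $\Lambda$ and $\nu$ from Lemma 5.7, and put $a=\tau^2K^{-6}$. The numbers $\tau$, $a$ and $r_0$ are at least $K^{-C}$, with $C$ independent of $c_0$. So for large $c_0$, Lemma 5.6 gives (G1), and Lemma 5.8 gives accuracy $r_0/k$. The required bounds on $G$ follow from $\|W\|\le2$.

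We also have $\nu\ge\Lambda e^{-K^3}$, $\sqrt n\,\nu\le\xi$ and $\|A^*G\|_\omega\le4K\sqrt n$. Iterating Theorem 5.3 proves the claim. Each update is a convex program of polynomial size. ∎

### A.5 Proofs of Lemma 5.9 and Theorem 5.1

We show that every neuron switches sign near a non-negligible set of centers. Put $\bar n=nK$ and
$$\mathcal Z=\{z:\ d(z)\ge1/K,\ \|H(z)-\mu\|\ge1/(4L)\},\qquad u_z=\frac{H(z)-\mu}{\|H(z)-\mu\|}.$$
The set where $\|H-\mu\|<1/(4L)$ has diameter at most $1/2$, so $\mathcal Z$ has mass at least $1/3$. For fixed $z'$, the function $\langle H(z)-\mu,u_{z'}\rangle$ is $L$-Lipschitz with mean zero. By concentration on the ball, pairs in $\mathcal Z^2$ with $|\langle u_z,u_{z'}\rangle|>k^{-1/3}$ have mass at most $e^{-ck^{1/3}}$.

Fix a number $o$ with $|o|\le C\sqrt{\log\bar n}$. For $w\sim N(0,I_h)$, let
$$Y(w)=\Pr_z\big[z\in\mathcal Z,\ |\langle w,H(z)-\mu\rangle+o|\le\sigma/2\big].$$
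The inequality asks that $\langle w,u_z\rangle$ lie in an interval of length at least $\sigma/(2L)$ inside $[-R,R]$, where $R=C\sqrt{\log\bar n}$. Thus $\mathbb EY\ge\bar n^{-C}$.

By the three-term recurrence, the orthonormal Hermite polynomial of degree $l$ is at most $(2R)^l$ in absolute value on $[-R,R]$. So the Hermite coefficients $c_l(z)$ of the indicator of this interval satisfy $|c_l(z)|\le(2R)^lc_0(z)$ and $\sum_lc_l(z)^2\le1$. Since $4R^2k^{-1/3}\le k^{-1/5}$, the degree-$l$ component of $Y$ obeys
$$\mathbb EY_l^2=\mathbb E_{z,z'}\big[\mathbf 1_{\mathcal Z^2}\,c_l(z)c_l(z')\langle u_z,u_{z'}\rangle^l\big]\le k^{-l/5}(\mathbb EY)^2+\varepsilon_l,$$
where $\varepsilon_l\ge0$ and $\sum_l\varepsilon_l\le e^{-ck^{1/3}}$.

Let $r=\lceil\log\bar n\rceil$. Gaussian hypercontractivity states that $\|Y_l\|_{L^r}\le r^{l/2}\|Y_l\|_{L^2}$. Using $\log\bar n\le k^{1/10}$ to absorb the $\varepsilon_l$, we get
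$$\Big\|\sum_{1\le l\le r}Y_l\Big\|_{L^r}\le Ck^{-1/20}\,\mathbb EY,\qquad\Big\|\sum_{l>r}Y_l\Big\|_{L^2}\le k^{-r/10}\,\mathbb EY.$$
By Markov's inequality, $Y\ge\mathbb EY/2$ except with probability $\bar n^{-c\log k}$. Take a union bound over the $w_i$ and over a grid of values of $o$ with spacing $\sigma/2$. With probability $1-O(1/n)$, this grid approximates every offset $\beta_i+\langle w_i,\mu\rangle$. Then for each $i$, the centers $u\in\mathcal Z$ with $|\langle w_i,H(u)\rangle+\beta_i|\le\sigma$ have mass at least $\bar n^{-C}$.

Remove the non-separated centers. Also remove those where some $\|J_H(u)^Tw_i\|<1$. By a Gaussian small-ball bound and Markov's inequality, the latter have mass at most $e^{-ck}$, with probability $1-1/n$. For each $i$, mass $\bar n^{-C}$ remains.

At a remaining center, neuron $i$ appears in the local function $\phi$ with $|b_i|\le1$ and $\|\alpha_i\|\ge\sigma\|E_i\|/\sqrt n$, where $E_i$ is column $i$ of $E$. Adding a constant $v$ changes only the affine part of $\phi$. The localization needs only $\|W\|\le2$, which holds with probability $1-e^{-ch}$ when $n\ge Ch$. The second inequality of Lemma A.1, averaged using (15), proves Lemma 5.9. ∎

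*Proof of Theorem 5.1.* Since $\nu=K^{-2k}$ is smaller than any fixed power of $1/n$, Lemmas 5.7 and 5.9 give
$$\|\Pi EG\|_\omega\ge n^{-C}\|E\|_F\quad\text{for all }E.$$
Call $z$ *safe* if $d(z)\ge1/(2K)$ and no last-layer neuron changes sign on $B(z,2\delta')$. Near an interior center, sign changes occur on at most $n$ hyperplanes. By (15), unsafe points have $\omega$-weighted mass at most $Cn\delta'/\sigma+e^{-K^4/2}$. For a suitable $\delta'=n^{-O(1)}$, it follows that
$$\mathbb E\,\mathbf 1_{\rm safe}\|\Pi EG\|^2\ge n^{-C}\|E\|_F^2.$$
Draw $n^{O(1)}$ new samples. Applying Chebyshev's inequality to the matrix of this quadratic form shows that half of this bound holds empirically, for all $E$, with probability $1-1/n$.

By Theorem 5.2 and Lemma 5.9, we can compute $A$ with $\|A-A^*\|_F\le\xi'$, for any prescribed $\xi'=n^{-O(1)}$. Use $A$ to decode each new sample with $d(\zeta(y))\ge1/(3K)$, taking $r_T\le\xi'$. These samples are interior. For small $\xi'$ the event $\mathcal G$ always holds, and (5) and (8) give $\|z_T-z\|\le CK^3\xi'$.

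Keep a sample if no last-layer neuron changes sign on $B(z_T,\delta')$. For small $\xi'$, all safe samples are kept. For every kept sample $j$, we then know the affine piece $G_j$ of $G$ around its true latent vector $z^j$.

The quadratic map
$$\Psi\big(A',(u^j)_j\big)=\big(A'G_j(u^j)-y^j\big)_j$$
vanishes at $X^*=(A^*,(z^j)_j)$. Its derivative there is
$$(E,(v^j)_j)\mapsto\big(EG(z^j)+F(z^j)v^j\big)_j.$$
Applying $\Pi(z^j)$ to each block bounds $\|E\|_F$ by $n^{O(1)}$ times the norm of the image. Lemma 5.6 then bounds the $v^j$ in the same way. So there is $M=n^{O(1)}$, independent of $\xi'$, with $s_{\min}(D\Psi(X^*))\ge2/M$ and $\|D^2\Psi\|\le M$.

Within distance $M^{-2}$ of $X^*$, Taylor's formula shows that the Gauss–Newton step $X^+=X-D\Psi(X)^\dagger\Psi(X)$ satisfies
$$\|X^+-X^*\|\le M^2\|X-X^*\|^2.$$
Start from $A$ and the decoded points, with $\xi'$ so small that the initial error is at most $1/(2M^2)$. After $s$ steps the error is at most $2^{-2^s}$. ∎

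### A.6 Proof of Proposition 5.4

(i) The preimage of an interval under ReLU is an interval. So finding an input whose image under one layer is within $t$ of a given vector in each coordinate is a linear program. If the true input is feasible, every feasible point is within $2K^{3/2}t$ of it. Invert the layers in turn.

(ii) We use Minami's estimate, in the form given by Combes et al. (2009). Add to a fixed symmetric $h\times h$ matrix a diagonal matrix whose entries are independent with densities at most $\varrho$. The sum has two or more eigenvalues in $[-t,t]$ with probability at most $C(\varrho ht)^2$.

The eigenvalues of $S\Sigma S$ lie in $[1/K,4K^2]$. Suppose two of them are within $t$ of a number $\lambda$ in this range. Since $\|S^{-1}\|\le1$, the matrix
$$\Sigma-\lambda S^{-2}=S^{-1}(S\Sigma S-\lambda I)S^{-1}$$
then has two eigenvalues in $[-t,t]$. Here $\varrho\le4K^2$, so this has probability at most $CK^6t^2$. A union bound over a grid of spacing $t/2$ shows that a gap below $t/2$ has probability at most $CK^8t$. Take $t=K^{-9}$.

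The eigenvectors do not depend on $b$. The inner product of each with $S\mu+b$ has density at most $K$. So all these inner products exceed $K^{-3}$ in absolute value with probability $1-O(1/K)$.

(iii) With high probability, each layer $V$, with its bias as last column, satisfies (13) with constant $1/4$. The vector $V^T(\mathrm{ReLU}(Vx)-\mathrm{ReLU}(Vx'))$ equals an average of matrices $V_{+,u}^TV_{+,u}\succeq I/4$ applied to $x-x'$. Since $\|V\|\le2$, each layer is 8-bi-Lipschitz. This gives the constant $L$ and, by (i), Assumption 4(a).

Each preactivation is $O(1)$-Lipschitz. At a fixed $z$, its bias gives it a density of at most $\sqrt{n_j}$. A union bound over neurons and Markov's inequality show that, with high probability, $\Pr_z[d(z)\ge1/K]\ge1/2$ for some $K=k^{O(1)}$.

These facts also hold for $H$ with its last layer removed. Lemma 5.9, applied with that layer in the role of $W$, gives $\Sigma\succeq k^{-O(1)}I$. Enlarge $K$ polynomially and apply (ii). With high probability, the perturbation changes $L$ by at most a constant factor. ∎

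### A.7 Proof of Proposition 5.5

Here we use the notation of [DL]: $\|G\|\le R$, $C^*=\mathbb EGG^T$, and $\|C^{-1}-(C^*)^{-1}\|\le\nu$. Its S-REC states that $\|A^*(x-x')\|\ge\gamma\|x-x'\|-\delta$ for outputs $x,x'$ of $G$. Its Assumption 6 is
$$\nu\|C^*\|+10n\|C^{-1}\|R^2/\gamma\le1/4.$$
Let $\lambda=\lambda_{\min}(C^*)$, so that $\lambda\le R^2/n$. Then $\nu\le1/(4\lambda)$, and hence $\|C^{-1}\|\ge3/(4\lambda)$. It follows that $\gamma\ge30nR^2/\lambda\ge30n^2$. Unit columns give $\|A^*\|\le\sqrt n\le\gamma/2$.

The covariance of $G$ differs from $C^*$ by a rank-one matrix, so it has at least $n-1$ eigenvalues of size at least $\lambda$. Two independent outputs therefore satisfy $\mathbb E\|x-x'\|^2\ge2(n-1)\lambda\ge n\lambda$. Applying the S-REC to a pair at distance at least $\sqrt{n\lambda}$ gives
$$\delta\ge\gamma\sqrt{n\lambda}/2>0.$$
The additive term in Theorem 5.2 of [DL] is thus at least
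$$\frac{400n^2\|C^{-1}\|^2\delta^2R^2}{\gamma^2}\ge400n^2\cdot\frac9{16\lambda^2}\cdot\frac{n\lambda}4\cdot R^2\ge56n^4.\qquad∎$$
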